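\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bh}{{\bf h}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\hrest}{{\bf h}^{(-1)}}
\newcommand{\cV}{{\cal V}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\EFF}{{\rm EFF}}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}

\title{Finding the Efficacy Optimal Bandwidth\\ by an Exact Calculation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Schafer and
Doksum on the efficacy of a local linear slope against a bump of shrinking
half-width $\theta_1$. Once the window contains the bump, the local covariance
is an exact combination of two integrals that do not involve the bandwidth
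$h_1$. The theorem is read off from this identity, with no Taylor expansion and
no derivative of the design density. The identity also shows that the
expansions in the original statement omit a term. We give the necessary and
sufficient condition for them to hold, and an example where they fail. The
principal conclusion, that $h_1=\theta_1$ is best among $h_1\geq\theta_1$, needs
no added condition. We prove it under weaker assumptions, and for the efficacy
itself as well as for its leading term.
\end{abstract}

\section{Introduction}

In this paper, we examine how wide a window should be if the slope of a linear
fit over that window is to detect a localized effect of a covariate $X_1$ on a
response $Y$. \citet{SD2006} compare windows by their efficacy, the ratio of the
local slope to the null standard deviation of its estimate. Their main result,
Theorem 1, gives the leading term of the efficacy when the effect is confined to
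a shrinking interval. It concludes that, among windows containing the interval,
the smallest is best. Their Theorem 2 is a variant for dependent covariates.

Their proof uses independence to pass to one covariate, and then appeals to the
proof of Theorem 2.1 of \citet{DS2006}. The hypotheses include two derivatives of
the design density and a condition on the second moment of the bump. We know of
no other proof. We keep the first step, and replace the second by one identity,
Equation (\ref{exactcov}), together with the fact that the density is nearly
constant on a short interval. No outside result is needed, and neither the
derivatives nor the second moment appear.

The original statement cannot be proved word for word, because its expansions
are false for some of the bandwidths it allows. They neglect the distance
between the center of the window and the mean of $X_1$ over the window, and this
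distance can reverse the sign of the slope. We prove expansions that include the
missing term and cover every bandwidth allowed originally. They reduce to the
original ones in every case where those are true. The optimality of
$h_1=\theta_1$ is proved with no restriction.

Section \ref{setup} fixes notation, Section \ref{results} states the results, and
Section \ref{examples} shows that the corrections are needed. Proofs are in the
Appendix. Section \ref{proofab} is the whole of the argument that replaces the
original proof of Theorem 1. The later subsections prove refinements and treat
dependent covariates.

\section{Signal and Noise for a Local Slope}\label{setup}

The framework is that of \citet{SD2006}, with the target point ${\bf x}_0$ moved to
the origin. The data are $n$ independent copies of $(\bX,Y)$, where
$\bX=(X_1,\ldots,X_d)^T$ and
\begin{equation}
  Y=a+\sum_{j=1}^d\gamma_jW_j(X_j/\theta_j)+\epsilon,\qquad
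  E(\epsilon\,|\,\bX)=0,\quad \Var(\epsilon\,|\,\bX)=\sigma^2>0.
  \label{model}
\end{equation}
Each $W_j$ is a fixed integrable function vanishing outside $[-1,1]$, and
\[
  m_k\equiv\int_{-1}^1s^kW_1(s)\,ds .
\]
A superscript $\bh$ denotes conditioning on the window
$\{|X_j|\leq h_j,\ 1\leq j\leq d\}$, whose probability is $\cV(\bh)>0$. We write
$\hrest=(h_2,\ldots,h_d)$ and $\cV(\hrest)=P(|X_j|\leq h_j,\ 2\leq j\leq d)$. So
that the local fit is defined, $\Var^\bh(Y)$ is taken to be finite and
$\Var^\bh(\bX)$ nonsingular.

The {\it signal} $\beta_1(\bh)$ is the first coordinate of
$[\Var^\bh(\bX)]^{-1}\Cov^\bh(\bX,Y)$. The {\it noise} is
$\sigma_e\{n\cV(\bh)\Var^\bh(X_1)\}^{-1/2}$. Here
$\sigma_e^2=\sigma^2+\sigma_L^2(\hrest)$ is the residual variance of the local
linear fit of $Y$ on $X_2,\ldots,X_d$ under the hypothesis that $X_1$ is
independent of all the other variables. We use only that $\sigma_e$ is positive,
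finite and free of $h_1$. The {\it efficacy} is signal divided by noise:
\begin{equation}
  n^{-1/2}\EFF_1(\bh)=\sigma_e^{-1}\beta_1(\bh)
  \left\{\cV(\bh)\Var^\bh(X_1)\right\}^{1/2}.
  \label{eff}
\end{equation}

\section{Optimal Bandwidths for a Shrinking Bump}\label{results}

Theorem 1 of \citet{SD2006} supposes that $X_1$ is independent of the other
covariates, and that its density $f_1$ is positive and twice continuously
differentiable at $0$. It asserts that as $h_1\to0$, with $\theta_1\leq h_1$ and
$\hrest$ fixed,
\begin{equation}
  \Cov^\bh(X_1,Y)=\frac{\gamma_1\theta_1^2}{2h_1}\,[m_1+o(1)].
  \label{oldcov}
\end{equation}
If $m_1\neq0$ and $m_2\neq0$, it further asserts that
\begin{equation}
  n^{-1/2}\EFF_1(\bh)\propto\kappa\,\gamma_1\theta_1^2h_1^{-3/2}m_1,
  \qquad \kappa\equiv\sigma_e^{-1}\{f_1(0)\cV(\hrest)\}^{1/2},
  \label{oldeff}
\end{equation}
with the maximum over $h_1\geq\theta_1$ at $h_1=\theta_1$. (The original has
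$\sigma_e$ in place of $\sigma_e^{-1}$, a misprint in view of (\ref{eff}). The
maximum refers to absolute value.) The quantity missing from both formulas is
\begin{equation}
  \rho\equiv m_0\,E\left(X_1\,\big|\,|X_1|\leq h_1\right)\big/\theta_1 .
\end{equation}

\begin{thm}\label{thm1}
In model (\ref{model}), let $X_1$ be independent of $(X_2,\ldots,X_d)$, with
$f_1(0)>0$ and $f_1(u)=f_1(0)+O(|u|)$ as $u\to0$. As $h_1\to0$, uniformly in
$0<\theta_1\leq h_1$, we have $\rho=O(h_1^2/\theta_1)$ and

\medskip
\noindent(a) $\displaystyle \Cov^\bh(X_1,Y)=\frac{\gamma_1\theta_1^2}{2h_1}\,
[m_1-\rho+O(h_1)]\,[1+O(h_1)]$,

\medskip
\noindent(b) $\displaystyle n^{-1/2}\EFF_1(\bh)=\sqrt{3/2}\;\kappa\,
\gamma_1\theta_1^2h_1^{-3/2}\,[m_1-\rho+O(h_1)]\,[1+O(h_1)]$.

\medskip
\noindent(c) If $\gamma_1m_1\neq0$ and $\theta_1$ is small enough, then
$h_1=\theta_1$ is the unique maximizer of $|\EFF_1(\bh)|$ over
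$\theta_1\leq h_1<\infty$.

\medskip
\noindent The implied constants, and the threshold in (c), depend only on $f_1$
and $W_1$.
\end{thm}

The smoothness condition holds whenever $f_1$ is differentiable at $0$, so these
hypotheses are weaker than the original ones. The status of (\ref{oldcov}) and
(\ref{oldeff}) is as follows.

\begin{coro}\label{coro1}
Under the assumptions of Theorem \ref{thm1}, let $\gamma_1\neq0$ and let $h_1\to0$
with $\theta_1\leq h_1$.

\noindent(a) Equation (\ref{oldcov}) holds if and only if $\rho\to0$. For
$m_1\neq0$, the ratio of the two sides of (\ref{oldeff}) tends to $\sqrt{3/2}$ if
and only if $\rho\to0$. Any one of the following ensures $\rho\to0$:
$h_1^2=o(\theta_1)$; $m_0=0$; $f_1$ is even near $0$.

\noindent(b) For $m_1\neq0$, whatever the behavior of $\rho$,
\begin{equation}
  \frac{\EFF_1(h_1,\hrest)}{\EFF_1(\theta_1,\hrest)}
  =\left(\frac{\theta_1}{h_1}\right)^{3/2}+O(h_1).
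  \label{profile}
\end{equation}
\end{coro}

Thus the proportionality (\ref{oldeff}) is valid over the entire original range
if its error is measured against the peak of the efficacy curve.

When the covariates are dependent, the other bumps also contribute to
$\beta_1(\bh)$. For $\gamma_1\neq0$, set
\[
  r\equiv\frac{h_1}{\theta_1},\qquad
  \Gamma\equiv\sum_{j=2}^d\left|\frac{\gamma_j}{\gamma_1}\right|
  \frac1{2h_j}\int_{-h_j}^{h_j}|W_j(u/\theta_j)|\,du .
\]

\begin{thm}\label{thm2}
In model (\ref{model}) with $d$ fixed and $\gamma_1\neq0$, let $\bX$ have a density
with $f({\bf 0})>0$ and $f({\bf x})=f({\bf 0})+O(|{\bf x}|)$ as
${\bf x}\to{\bf 0}$. As $|\bh|\to0$ with $r\geq1$,
\begin{equation}
  n^{-1/2}\EFF_1(\bh)=\sqrt{3/2}\;\kappa'\,\gamma_1\theta_1^2h_1^{-3/2}
  \left[m_1+O\!\left(|\bh|(r+r^2\Gamma)\right)\right],
  \label{dep}
\end{equation}
where $\kappa'\equiv\sigma_e^{-1}\{f({\bf 0})\,2^{d-1}\prod_{j=2}^dh_j\}^{1/2}$. If
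$m_1\neq0$ and $|\bh|r^{1/2}\Gamma\to0$, the ratio in (\ref{profile}) is
$r^{-3/2}+o(1)$, so that $h_1=\theta_1$ is asymptotically optimal among such
bandwidths.
\end{thm}

Theorem 2 of \citet{SD2006} has no condition on the other bumps. Section
\ref{ex2} shows that without one, even its optimality conclusion fails.

\begin{rem}
The reduction by independence, the substitution $u=\theta_1s$, and the comparison
of a small window with a uniform design all occur in the Appendix of
\citet{SD2006}. Approximating local moment matrices in this way is standard; see
\citet{RW1994}. What is added here is to keep the covariance in exact form. This
shortens the calculation, exposes $\rho$, and allows two bandwidths to be compared
exactly. Our comments on the original statements concern the arXiv text. We were
unable to consult \citet{DS2006}, and make no claim about the accuracy of the
one-covariate theorem given there.
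\end{rem}

\begin{rem}
\citet{GG2008} also choose a bandwidth for power, by means of Edgeworth
expansions for kernel specification tests. That the best window has the scale of
the signal is akin to the matched filter principle; \citet{SGA2011} work out a
version for Gaussian peaks. Neither result is used below.
\end{rem}

\section{The Need for the Corrections; Examples}\label{examples}

Both examples have polynomial densities, and $W_1(s)=1+s$ on $[-1,1]$, for which
$m_0=2$ and $m_1=m_2=2/3$. They satisfy all the original hypotheses.

\subsection{A Sloping Design Density}

Take $d=1$, $\gamma_1>0$, and $f_1(u)=(1+u)/2$ on $[-1,1]$. For
$\theta_1\leq h_1\leq1$ the mean of $X_1$ over the window is $h_1^2/3$, and direct
integration gives
\[
  \Cov^\bh(X_1,Y)=\frac{\gamma_1\theta_1^2m_1}{2h_1}
  \left[1+\theta_1-\frac{h_1^2}{\theta_1}\left(1+\frac{\theta_1}3\right)\right].
\]
As $\theta_1\to0$, the bracket tends to $1$ for $h_1=\theta_1$ and to $-1$ for
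$h_1=\sqrt{2\theta_1}$. Hence (\ref{oldcov}) fails. The efficacy has the sign of
the covariance, so no constant of proportionality makes (\ref{oldeff}) an
asymptotic equivalence at both bandwidths.

\subsection{A Dominant Second Bump}\label{ex2}

Take $d=2$, $f({\bf x})=(1+x_1x_2^2)/4$ on $[-1,1]^2$, and $W_2(s)=3s^2-1$ on
$[-1,1]$. Let $\theta_1=\theta_2=h_2=\theta\to0$, $\gamma_1=\theta^4$, $\gamma_2=1$,
and $h_1=r\theta$ with $r\geq1$ fixed. The density is even in $x_2$, so
$\Cov^\bh(X_1,X_2)=0$. Also,
\[
  \Cov^\bh(X_1,Y)=\tfrac4{45}h_1^2\theta^2+O(\theta^5),\qquad
  \Var^\bh(X_1)\sim h_1^2/3,\qquad \cV(\bh)=h_1\theta,
\]
where the $O(\theta^5)$ term comes from $W_1$. Thus $\beta_1(\bh)\sim4\theta^2/15$
for every $r$, and the ratio in (\ref{profile}) tends to $r^{3/2}$. Widening the
window increases the efficacy.

\section{Appendix}

In Sections \ref{proofab}--\ref{proofcor} we drop the subscript from $h_1$,
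$\theta_1$, $\gamma_1$ and $W_1$.

\subsection{Proof of Theorem \ref{thm1}(a) and (b)}\label{proofab}

\begin{proof}
Let $q=f_1/f_1(0)$, and define
\[
  v(h)=\int_{-h}^hq\,du,\qquad c(h)=\frac1{v(h)}\int_{-h}^huq\,du,\qquad
  S(h)=\int_{-h}^h[u-c(h)]^2q\,du .
\]
Within the window, $X_1$ has density $q/v$, mean $c$ and variance $S/v$. Since the
window is a product set, $X_1$ remains independent of the other covariates.
Hence $\beta_1(\bh)=\Cov^\bh(X_1,Y)/\Var^\bh(X_1)$, and only the term $j=1$ of
(\ref{model}) contributes to this covariance. For every $h\geq\theta$, the
substitution $u=\theta s$ gives
\begin{equation}
  \Cov^\bh(X_1,Y)=\frac{\gamma}{v(h)}\int_{-\theta}^{\theta}
  [u-c(h)]\,W(u/\theta)\,q(u)\,du=\frac{\gamma\theta^2D(h)}{v(h)},
  \label{exactcov}
\end{equation}
where
\[
  D(h)\equiv M_1-\frac{c(h)}{\theta}M_0,\qquad
  M_k\equiv\int_{-1}^1s^kW(s)\,q(\theta s)\,ds .
\]
Because $\cV(\bh)=f_1(0)v(h)\cV(\hrest)$, Equation (\ref{eff}) becomes
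\begin{equation}
  n^{-1/2}\EFF_1(\bh)=\kappa\,\gamma\theta^2D(h)\big/S(h)^{1/2}.
  \label{exacteff}
\end{equation}

Now use $q(u)=1+O(|u|)$. It gives
\[
  v(h)=2h[1+O(h)],\qquad c(h)=O(h^2),\qquad S(h)=\tfrac23h^3[1+O(h)],
\]
and $M_k=m_k+O(\theta)$. Therefore $\rho=m_0c(h)/\theta=O(h^2/\theta)$ and
$D(h)=m_1-\rho+O(h)$. With these values, (\ref{exactcov}) is (a) and
(\ref{exacteff}) is (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm1}(c)}

The leading term in (\ref{oldeff}) is largest at $h=\theta$ because $h^{-3/2}$
decreases. Part (c) is the stronger assertion that the exact efficacy is also
largest there.

\begin{proof}
By (\ref{exacteff}) we must maximize $|D(h)|/S(h)^{1/2}$. Note that
$D(\theta)=m_1+O(\theta)$. Choose $\delta>0$ so that $1/2\leq q\leq3/2$ on
$[-\delta,\delta]$. Then
$S(\theta)\leq\int_{-\theta}^\theta u^2q\,du\leq\theta^3$ for $\theta\leq\delta$.

First let $h=(1+t)\theta\leq\delta$ with $t>0$, and let $A=\{\theta<|u|\leq h\}$.
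Since $A$ is symmetric,
\[
  v(h)[c(h)-c(\theta)]=\int_Au(q-1)\,du-c(\theta)\int_Aq\,du=O(h^2t\theta).
\]
So $D(h)-D(\theta)=O(ht)$. As $m_1\neq0$, we may reduce $\delta$, in a way depending
only on $f_1$ and $W$, so that $D(\theta)\neq0$ and
\[
  |D(h)|\leq(1+t/2)\,|D(\theta)|.
\]
Next split the integral $S(h)$ between $[-\theta,\theta]$ and $A$. A mean minimizes
squared deviation, so the first part is at least $S(\theta)$ and the second is at
least $\frac12\int_Au^2du=(h^3-\theta^3)/3$. Thus
\[
  S(h)/S(\theta)\geq1+\tfrac13\left[(1+t)^3-1\right]>(1+t/2)^2 .
\]
The last two displays show that $h$ is strictly worse than $\theta$.

Finally, for $h>\delta$ we have
$S(h)\geq\frac12\int_{-\delta}^\delta[u-c(h)]^2du=\delta^3/3+\delta c(h)^2$. Hence
$|D(h)|/S(h)^{1/2}=O(\theta^{-1})$, uniformly in $h>\delta$. The value at $h=\theta$
is at least $|D(\theta)|\theta^{-3/2}$, which is larger when $\theta$ is small.
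\end{proof}

\subsection{Proof of Corollary \ref{coro1}}\label{proofcor}

\begin{proof}
The product $[m_1-\rho+O(h)][1+O(h)]$ tends to $m_1$ exactly when $\rho\to0$. The
sufficient conditions follow from $\rho=m_0c(h)/\theta$, since $c(h)=O(h^2)$, and
$c(h)=0$ when $f_1$ is even on $[-h,h]$. For (b), divide Theorem \ref{thm1}(b) by its
value at $h=\theta$, where the product is $m_1+O(\theta)$, and use
$(\theta/h)^{3/2}\rho=O(\sqrt{\theta h})=O(h)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

\begin{proof}
Put $Z_j=X_j/h_j$, and let $E^0$ denote expectation when $\bZ$ is uniform on
$[-1,1]^d$. Within the window, $\bZ$ has density $2^{-d}[1+O(|\bh|)]$ uniformly on
this cube. So for every integrable $\phi$,
\begin{equation}
  E^\bh\phi(\bZ)=E^0\phi(\bZ)+O\!\left(|\bh|\,E^0|\phi(\bZ)|\right).
  \label{flat}
\end{equation}
Let $G=\sum_j\gamma_jW_j(h_jZ_j/\theta_j)$ and
$g=E^0|G|=O(|\gamma_1|(r^{-1}+\Gamma))$. By (\ref{flat}),
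\[
  [\Var^\bh(\bZ)]^{-1}=3I+O(|\bh|),\qquad
  \Cov^\bh(\bZ,Y)=E^0(\bZ G)+O(|\bh|g),
\]
and each coordinate of $E^0(\bZ G)$ is at most $g$ in absolute value. Under $E^0$
the $Z_j$ are independent with mean zero, and $r\geq1$, so
$E^0(Z_1G)=\gamma_1m_1/(2r^2)$. It follows that
\[
  h_1\beta_1(\bh)=3E^0(Z_1G)+O(|\bh|g)
  =\frac{3\gamma_1}{2r^2}\left[m_1+O\!\left(|\bh|(r+r^2\Gamma)\right)\right].
\]
Moreover,
\[
  \cV(\bh)\Var^\bh(X_1)=f({\bf 0})\,\frac{h_1^2}{3}\,[1+O(|\bh|)]\prod_{j=1}^d(2h_j).
\]
Inserting these two expressions in (\ref{eff}) gives (\ref{dep}). Neither $\kappa'$
nor $\Gamma$ involves $h_1$. So, when $m_1\neq0$ and $|\bh|r^{1/2}\Gamma\to0$,
dividing (\ref{dep}) by its value at $r=1$ gives
$r^{-3/2}+O(|\bh|(1+r^{1/2}\Gamma))=r^{-3/2}+o(1)$.
\end{proof}

\end{document}
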